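\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tl}{T_{\mathrm{line}}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Course Calendars under a Teaching Budget:\\ Sharp Bounds on the Time to Graduation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A department must announce when its courses will be offered before it knows which of them a student will fail. This paper determines how quickly a student can graduate under the best calendar that offers at most $B$ of the $N$ courses in each quarter, when each attempt fails with probability $\epsilon$. There are two simple lower bounds: the expected graduation time $\Lambda$ when all courses are always offered, and $W=N\log_{1/\epsilon}(N)/B$. First, for every prerequisite graph, a calendar with expected graduation time at most $(1+o(1))(2\Lambda+W)$ is constructed. It yields a polynomial-time approximation with ratio arbitrarily close to $3$ for large $N$, whereas the standard method of replicating a plan loses a factor of order $\log N$. Second, lower bounds are developed that apply to all calendars. They show that $2\Lambda+W$ is the best bound valid for all $\epsilon$, at every ratio of $W$ to $\Lambda$. They also show that the optimum for a line of courses is asymptotic to $-N\ln N/\big(B\ln(\epsilon+(1-\epsilon)N^{-1/B})\big)$, for every budget. With a cap on the student's load, and failure probabilities that vary with the course and the load in a fixed range, the optimum is determined up to a constant factor.
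\end{abstract}

\section{Introduction}
A student who fails a course has to wait until it is offered again, and so has to postpone every course that depends on it. Xu, Xing and van der Schaar \cite{xu} modeled this process and computed the best policy for a student who faces a given calendar of offerings. They found that the calendar strongly affects the time to graduation, and they raised the issue of how teaching resources should be allocated. We take the calendar itself as the decision variable. If only $B$ courses can be taught per quarter, how much time does the best calendar cost the student? Three features make this question difficult.
\begin{itemize}
\item \textbf{Commitment} The student reacts to failures, but the calendar cannot. An average course therefore needs about $\log_{1/\epsilon}N$ offerings, although the student uses only a constant number of them.
\item \textbf{Overlap} Finishing all offerings of a course before starting its successors can waste a logarithmic factor. The offerings of dependent courses must overlap, and delays then propagate along exponentially many paths.
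\item \textbf{Recovery} A calendar may let a student drop behind and pick her up much later. A lower bound has to account for every such arrangement.
\end{itemize}

We answer the question in two steps. The first step constructs calendars that follow a student who moves at half the expected speed. The second step bounds the rate at which any calendar can reduce the probability that the student is behind. Let $T^*$ be the optimal expected graduation time, and let $\Lambda$ and $W$ be as in the abstract. Our contributions are the following.
\begin{itemize}
\item For every prerequisite graph and every budget,
\[
\max\{\Lambda,W\}\le T^*\le(1+o(1))(2\Lambda+W),
\]
and the upper bound is constructive (Proposition \ref{p:main}).
\item For small $\epsilon$, the upper bound is nearly attained at every ratio $W/\Lambda$ (Proposition \ref{p:tight}). The worst asymptotic ratio of $T^*$ to $\max\{\Lambda,W\}$ is thus exactly $3$.
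\item We find $T^*$ up to a factor $1+o(1)$ for a line under any budget (Propositions \ref{p:lineup} and \ref{p:linelow}), and for any graph when one of $\Lambda$ and $W$ is negligible compared with the other (Proposition \ref{p:regimes}).
\item If the student can take at most $C$ courses at a time, and failure probabilities depend on the course and the load within a fixed range, then $T^*=\Theta(\Lambda+N/C+N\ln N/B)$ (Proposition \ref{p:cap}).
\end{itemize}

Section II discusses earlier work. Section III gives the model and the constructions, and Section IV gives the matching lower bounds. Section V evaluates the results on examples, and Section VI concludes.

\section{Related Work}
Our model of prerequisites, availability and failures is that of \cite{xu}. On resource allocation, that paper compares two ways of making one course of a star-shaped curriculum randomly available, and it evaluates two calendars numerically. It does not optimize over calendars. Han et al.\ \cite{han} study the complexity of ordering concepts under prerequisites and random failures, with one attempt at a time and no restriction on availability. Curriculum-based timetabling, for example \cite{meier}, concerns the placement of teaching events within a week.

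Without failures, our problem is that of scheduling unit jobs with precedence constraints on $B$ machines. Graham's list scheduling \cite{graham} finishes within $h+N/B$ steps, where $h$ is the number of jobs on a longest path. Our bound $2\Lambda+W$ is its counterpart for schedules that are fixed before the failures are seen.

Scheduling unit jobs that fail at random was studied by Malewicz \cite{malewicz}. Lin and Rajaraman \cite{lin} gave non-adaptive schedules with polylogarithmic guarantees for forests, and Crutchfield et al.\ \cite{crutchfield} improved the ratios using adaptivity. In their model the machines are unrelated and may attempt the same job together, so neither their results nor ours imply the other. The method of \cite{lin} for making a schedule reliable is to replicate it logarithmically many times. Applied to each step of Graham's schedule, it gives $O(h\ln N+W)$ for our problem. This is the best earlier bound that we know for general graphs, and it can exceed the optimum by a factor of order $\ln N$.

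A line of courses is analogous to a message crossing a path of unreliable links. Diks and Pelc \cite{diks} gave gossiping schemes for bounded-degree networks with random call failures in which both the time and the number of calls have optimal order. Overlapping retransmission windows are used in industrial wireless networks \cite{brummet}, and the division of retransmissions among hops is optimized in \cite{goel}. Accordingly, we claim neither the idea of a sliding window nor the order of magnitude of $T^*$ for a line. What is new for a line is the exact constant over all calendars. General graphs need a different argument, because a course waits for all of its prerequisites, while a message needs only one route.

Several of our tools have classical sources. Replacing durations by their means to bound a critical path from below is standard in project planning \cite{fulkerson}, and so is the use of the functions $(x-u)_+$ to bound it from above \cite{meilijson}. Lemma \ref{l:tensor} follows the tensorization of infimum-convolution inequalities \cite{maurey,bobkov}. Lemma \ref{l:entropy} uses Marton's idea \cite{marton} of controlling a conditioned process through its relative entropy.

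\section{Course Calendar Design: Construction}
A curriculum consists of mandatory courses $\mathcal N=\{1,\dots,N\}$ and a directed acyclic graph $\mathcal G$ on them. An edge $m\to n$ means that $n$ can be attempted only in quarters after the one in which $m$ is passed. A \emph{calendar} is a fixed sequence of sets $\Gamma(t)\subseteq\mathcal N$, $t=1,2,\dots$, with $|\Gamma(t)|\le B$. In quarter $t$ the student may attempt any eligible courses in $\Gamma(t)$, once each. Attempts fail independently with probability $\epsilon\in(0,1)$. Load caps and unequal failure probabilities are treated in Section III-D. Let $\tau$ be the quarter in which the last course is passed, and let $T^*$ be the infimum of $\E\tau$ over calendars and student policies.

Throughout, $\epsilon$ is fixed, and $o(1)$ tends to zero as $N\to\infty$, uniformly in $\mathcal G$ and $B$. We write
\[
\beta=\ln\frac1\epsilon,\qquad \mu=\frac1{1-\epsilon},\qquad w=\frac{\ln N}{\beta},\qquad W=\frac{Nw}{B}.
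\]
Let $X_n$ be the number of attempts needed for course $n$. These are independent copies of a variable $X$ with $\Prob(X>k)=\epsilon^k$ for integers $k\ge0$, and $\E X=\mu$. By induction along $\mathcal G$, a student who attempts every eligible offered course passes each course no later than any other student with the same $X_n$. We therefore assume this policy.

Add a dummy course $N+1$ that requires all the others. When all courses are always offered, the prerequisites of $n$ are completed at time
\[
R_n=\max_{m\to n}(R_m+X_m),
\]
where an empty maximum is $0$. We set $\Lambda=\E R_{N+1}$.

\begin{lemma}\label{l:lower}
For every instance, $T^*\ge\max\{\Lambda,W\}$ and $\Lambda\ge w$.
\end{lemma}
\begin{proof}
Clearly $\tau\ge R_{N+1}$. If $\Prob(Z\le v)\le\exp(-Ae^{-\beta v})$ for all real $v$, then $\E Z\ge(\ln A)/\beta$, because $\beta Z-\ln A$ stochastically dominates a standard Gumbel variable, whose mean is positive. Since $\Prob(X\le v)\le\exp(-\epsilon^v)$, we obtain, for any nonempty set $S$ of courses and real numbers $z_m$,
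\begin{equation}\label{e:gumbel}
\E\max_{m\in S}(z_m+X_m)\ge\frac1\beta\ln\sum_{m\in S}e^{\beta z_m}.
\end{equation}
This gives $\Lambda\ge\E\max_nX_n\ge w$. If course $n$ is offered $k_n$ times by time $t$, then by convexity
\begin{equation}\label{e:count}
\Prob(\tau\le t)\le\prod_n(1-\epsilon^{k_n})\le\exp\big(-N\epsilon^{Bt/N}\big).
\end{equation}
Taking $Z=B\tau/N$ gives $\E\tau\ge W$.
\end{proof}

\textbf{Remark}: Suppose a finite calendar of length $T$ graduates the student with probability $p$. Repeating it cyclically gives $\E\tau\le T/p$, since courses passed in earlier cycles can only help. All our calendars have this form. A student who enters in an arbitrary quarter loses at most one further cycle.

The construction has two phases. The pacing phase determines how soon a course can be opened without leaving the student behind. The allocation phase fits the open courses into the budget.

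\subsection{Pacing Phase}
For $\theta>0$ let $\Phi(Z)=\theta^{-1}\ln\E e^{\theta Z}$. For nonnegative integrable variables $D$ and $Y$, write $D\preceq_\theta Y$ if
\[
\Phi\big((D-u)_+\big)\le\E(Y-u)_+\qquad\text{for all }u\ge0 .
\]
This relation lets us bound an exponential moment of a longest path by an ordinary expectation.

\begin{lemma}\label{l:tensor}
Let $D$ and $Y$ be random vectors in $[0,\infty)^N$, each with independent coordinates, such that $D_n\preceq_\theta Y_n$ for all $n$. Let $F$ be the maximum of finitely many functions, each a constant plus a sum of distinct coordinates. Then $\Phi(F(D))\le\E F(Y)$.
\end{lemma}
\begin{proof}
Take $Y$ independent of $D$, and use subscripts to show which variables are integrated. Put
\[
V_k=\E_Y\,\Phi_{D_1,\dots,D_k}\,F(D_1,\dots,D_k,Y_{k+1},\dots,Y_N).
\]
We have $\Phi_{D_1,\dots,D_k}=\Phi_{D_1,\dots,D_{k-1}}\Phi_{D_k}$. As a function of its $k$th argument $z\ge0$, $F$ is either constant or a constant plus $(z-u)_+$ with $u\ge0$. Hence $\Phi_{D_k}F(\dots,D_k,\dots)\le\E_{Y_k}F(\dots,Y_k,\dots)$. The functional $\Phi_{D_1,\dots,D_{k-1}}$ is monotone, and it is convex by H\"older's inequality, so moving $\E_{Y_k}$ outside it can only increase the value. Thus $V_k\le V_{k-1}$, and $V_N\le V_0$ is the claim.
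\end{proof}

A course that is offered in an evenly spaced fraction $r$ of the quarters takes at most $\lceil X/r\rceil$ quarters. The next lemma covers the durations that we need.

\begin{lemma}\label{l:one}
(1) $X\preceq_{\beta/2}2X$. (2) If $1/2<r<1$ and $c=\mu/(r-1/2)$, then $\lceil X/r\rceil\preceq_{\beta/2}2X+c$. (3) For each $\eta>0$ there is $\theta>0$ with $X\preceq_\theta X+\eta$.
\end{lemma}
\begin{proof}
In (1) and (2), let $\theta=\beta/2$ and call the two sides $D$ and $Y$. Then $\E e^{\theta D}<\infty$, so both $\Phi((D-u)_+)$ and $\E(Y-u)_+$ tend to $0$ as $u\to\infty$. Both are Lipschitz in $u$. Comparing their derivatives, it suffices to prove
\begin{equation}\label{e:deriv}
\frac{\psi(u)}{\Prob(D\le u)+\psi(u)}\le\Prob(Y>u),\qquad \psi(u)=\E\big[e^{\theta(D-u)};D>u\big].
\end{equation}
The left side is at most $\min\{1,\psi(u)\}$.

(1) We may assume $i=\lfloor u\rfloor\ge2$, since otherwise the right side is $1$. Put $q=\sqrt\epsilon$. Then $\E e^{\theta X}=1+1/q$, and memorylessness gives $\psi(u)\le q^{2i}(1+1/q)$. The left side of \eqref{e:deriv} is therefore at most
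\[
\frac{q^{2i}+q^{2i-1}}{1+q^{2i-1}}\le q^i\le q^{2\lfloor u/2\rfloor}=\Prob(2X>u).
\]
The first inequality is equivalent to $(1-q^i)(1-q^{i-1})\ge0$.

(2) We may assume $u\ge c+2$. Then $\Prob(Y>u)\ge e^{-\theta(u-c)}$, so it suffices to show $\E[e^{\theta D};D>c+2]\le e^{\theta c}$. Put $s=1-1/(2r)$ and $y=c/(2\mu)>1$. Then $src=\mu$ and $1/s=1+y$. Since $D<X/r+1$, the event $D>c+2$ implies $X>rc$. Using $1-\epsilon^s\ge s(1-\epsilon)$, we get
\[
\E[e^{\theta D};D>c+2]\le\epsilon^{-3/2}(1-\epsilon)\sum_{k>rc}\epsilon^{sk}\le\epsilon^{\mu-3/2}(1+y).
\]
As $\theta c=\beta\mu y$, we need $\ln(1+y)\le\beta\mu y+\beta\mu-3\beta/2$. The number $\beta\mu=\beta/(1-e^{-\beta})$ is at least $1+\beta/2$ and at least $\beta$. So the right side is at least $y+\beta(y-1)/2\ge y$, which suffices.

(3) For $\theta\le\beta/2$, the inequality $e^z\le1+z+z^2e^z/2$ for $z\ge0$ and memorylessness give
\[
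\Phi((X-u)_+)\le\E(X-u)_++\tfrac\theta2\,\E[X^2e^{\beta X/2}]\,\Prob(X>u).
\]
Also $\E(X+\eta-u)_+\ge\E(X-u)_++\eta\,\Prob(X>u)$. Take $\theta$ small.
\end{proof}

\textbf{Pace} A \emph{pace} is a nonnegative vector $(d_1,\dots,d_{N+1})$ such that
\begin{equation}\label{e:pace}
|d_n-\E R_n|\le1\ \text{ for all }n,\qquad d_n\ge d_m+\mu\ \text{ for all }m\to n .
\end{equation}
The vector $(\E R_n)$ is a pace, and a pace can be found by simulation. Indeed, $\E R_n^2\le2\mu^2N^2$. By Chebyshev's inequality, the averages $\hat R_n$ of $\lceil4\mu^2N^4\rceil$ simulations are all within $1$ of their means with probability at least $1-1/N$. In that event, $d_n=\max\{\hat R_n,\max_{m\to n}(d_m+\mu)\}$ satisfies \eqref{e:pace} by induction.

Fix a pace and number the courses so that $d_1\le\dots\le d_N$. The \emph{level} of $n$ is $i(n)=\lfloor d_n/\mu\rfloor$. Both the number and the level increase strictly along edges.

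\begin{lemma}\label{l:window}
Fix positive constants $\theta,\eta,\sigma,\lambda,\bar c$. Let $r_n\in(0,1]$ and $c_n\in[0,\bar c]$ satisfy $\lceil X/r_n\rceil\preceq_\theta\lambda X+c_n$. Let $\alpha_1,\dots,\alpha_{N+1}\ge0$ satisfy
\begin{equation}\label{e:edge}
\alpha_n-\alpha_m\ge(\lambda+\sigma)(d_n-d_m)+c_m\qquad\text{for all }m\to n .
\end{equation}
Put $a_n=\lceil\alpha_n\rceil$ and let $\ell\ge(1+\eta)\ln N/\theta$ be an integer. Suppose that each course $n$ is offered at least $\lfloor r_ns\rfloor$ times in any $s$ consecutive quarters of its \emph{window} $(a_n,a_n+\ell]$. Then $\tau\le a_{N+1}+\sqrt{\ln N}$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Put $D_n=\lceil X_n/r_n\rceil$ and $S_n=\max\{a_n,\max_{m\to n}(S_m+D_m)\}$. We first show that
\begin{equation}\label{e:moment}
\E e^{\theta(S_n-a_n)}\le K
\end{equation}
for a constant $K$ that does not depend on the graph or on $n$.

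For a path $\pi$ from a vertex $u$ to $n$, possibly with $u=n$, let $z(\pi)$ be the sum of a vector $z$ over the vertices of $\pi$ other than $n$. Then $S_n=\max_\pi(a_u+D(\pi))$. For each level $i$ in which such a path starts, define
\[
F_i(z)=\max_{\pi:\,i(u)=i}\big(\lambda(d_u-d_n)+z(\pi)-c(\pi)\big).
\]
Sum \eqref{e:edge} along $\pi$ and use $d_n-d_u\ge\mu(i(n)-i(u)-1)$. This gives
\begin{equation}\label{e:levels}
S_n-a_n\le1+\max_i\big(F_i(D)-\sigma\mu(i(n)-i-1)\big).
\end{equation}
The variables $R_u$ with $i(u)=i$ depend only on courses of level below $i$. The sums $X(\pi)$ over paths starting in level $i$ depend only on the other courses. The two families are therefore independent, and Jensen's inequality gives
\[
\E R_n\ge\E\max_{\pi:\,i(u)=i}(R_u+X(\pi))\ge\E\max_{\pi:\,i(u)=i}(\E R_u+X(\pi)).
\]
With $Y_m=\lambda X_m+c_m$, this and \eqref{e:pace} yield $\E F_i(Y)\le2\lambda$. Lemma \ref{l:tensor} then gives $\E e^{\theta F_i(D)}\le e^{2\theta\lambda}$. Exponentiate \eqref{e:levels} and bound the maximum by a sum. This proves \eqref{e:moment} with $K=e^{\theta(1+2\lambda+\sigma\mu)}/(1-e^{-\theta\sigma\mu})$.

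The variable $D_n$ is independent of $S_n$, and $\Phi(D_n)\le\lambda\mu+\bar c$. Hence
\[
\Prob(S_n+D_n>a_n+\ell)=O(e^{-\theta\ell})=O(N^{-1-\eta}).
\]
So with probability $1-O(N^{-\eta})$, every interval $(S_n,S_n+D_n]$ lies in the window of $n$. It then contains at least $\lfloor r_nD_n\rfloor\ge X_n$ offerings of $n$. By induction, each course $n$ is passed by time $S_n+D_n$, and thus $\tau\le S_{N+1}$. Applying \eqref{e:moment} to $N+1$ finishes the proof.
\end{proof}

Lemma \ref{l:window} shows that the student's lag behind the calendar has an exponential tail at every course, however many paths lead to that course. Windows of logarithmic length are therefore enough.

\subsection{Allocation Phase}
We begin with a calendar that moves through the courses in a single order. It will serve for small budgets, and Section IV shows that it is asymptotically optimal for a line. Define
\[
H(x)=-\ln\big(\epsilon+(1-\epsilon)e^{-x}\big),\qquad \Tl=\frac{N\ln N}{B\,H(\ln N/B)} .
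\]
The function $H$ is increasing and concave, with $H(0)=0$, $H'(0)=1/\mu$ and $H(\infty)=\beta$.

\begin{proposition}\label{p:lineup}
For every prerequisite graph and every budget, $T^*\le(1+o(1))\Tl$.
\end{proposition}
\begin{proof}
For $B\ge\lfloor(\ln N)^{5/4}\rfloor$ we have $\Tl=(1+o(1))\mu N$, so we may assume $B\le(\ln N)^{5/4}$. Let $x=\ln N/B$ and fix $0<\eta\le1/3$. Put
\[
\lambda=(1+3\eta)\frac{x}{H(x)},\qquad a_n=\lceil\lambda(n-1)\rceil .
\]
With the courses in topological order, offer course $n$ in all quarters of $(a_n,a_{n+B}]$. This respects the budget. The student graduates by time $a_{N+B}$ provided that
\[
X_{n-k}+\dots+X_n\le a_{n+B}-a_{n-k}\qquad\text{for all }0\le k<n\le N .
\]
The right side is at least $\lambda(B+k)-1$. Let $\theta=(1-\eta)H(x)$, so that $\theta\lambda\ge(1+\eta)x$. Direct computation gives $\E e^{H(x)X}=e^x$. Thus $\E e^{\theta X}$ is at most $e^x$, and it is also at most the constant $K=\E e^{(1-\eta)\beta X}$. By Markov's inequality, some condition fails with probability at most
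\[
N\sum_{k\ge0}Ke^{xk}\,e^{\beta-(1+\eta)x(B+k)}=\frac{Ke^\beta N^{-\eta}}{1-e^{-\eta x}}=o(1).
\]
Cyclic repetition gives $\E\tau\le(1+3\eta+o(1))\Tl$, and $\eta$ is arbitrary.
\end{proof}

For a general graph, we use windows of length about $2w$. If every course were offered throughout its window, it would receive twice as many offerings as Lemma \ref{l:lower} requires. Algorithm 1 therefore offers the courses of a crowded level at a rate close to $1/2$. By Lemma \ref{l:one}, a lower rate calls for some additional slack $c_n$. The rates are chosen so that the time which the level takes from the budget already provides this slack.

\begin{algorithm}[h]
\caption{Paced Calendar (parameter $\eta\le1/4$, with $1/\eta$ an even integer)}
\begin{algorithmic}[1]
\State If $B<4\eta^{-3}$, return the calendar of Proposition \ref{p:lineup}.
\State Compute a pace $d$ and number the courses so that $d_1\le\dots\le d_N$.
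\State Let $N_i$ be the number of courses of level at most $i$, and let $\rho_i=(N_i-N_{i-1})w/B$.
\For{each course $n$, with $i=i(n)$}
\State $r_n=\min\{1,\ \frac12+\eta\lceil\mu/(\eta\rho_i)\rceil\}$
\State $c_n=0$ if $r_n=1$, and $c_n=\mu/(r_n-\frac12)$ otherwise
\State $b_n=\min\{nw/B,\ N_iw/B-c_n\}$
\EndFor
\State Set $b_{N+1}=W$, $\alpha_n=(1+5\eta)(2d_n+b_n)$, $a_n=\lceil\alpha_n\rceil$ and $\ell=\lceil2(1+\eta)w\rceil$.
\State To the courses of each rate, in order, assign phases $\phi_n=0,\eta,\dots,1-\eta,0,\eta,\dots$ cyclically.
\State Offer $n$ in quarter $t\in(a_n,a_n+\ell]$ if $\lfloor r_nt+\phi_n\rfloor-\lfloor r_n(t-1)+\phi_n\rfloor=1$.
\State Return the first $a_{N+1}+\lceil\sqrt{\ln N}\rceil$ quarters, repeated cyclically.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:main}
For fixed $\eta$, sufficiently large $N$ and any pace, Algorithm 1 respects the budget and achieves $\E\tau\le(1+5\eta+o(1))(2\Lambda+W)$. Consequently, for every prerequisite graph and every budget,
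\[
T^*\le(1+o(1))(2\Lambda+W).
\]
\end{proposition}
\begin{proof}
If $B<4\eta^{-3}$, then $\Tl=(1+o(1))W$ and the proof of Proposition \ref{p:lineup} applies. Assume $B\ge4\eta^{-3}$. For a course $n$ of level $i$, the definitions give
\begin{equation}\label{e:rate}
r_n\le\tfrac12+\eta+\mu/\rho_i,\qquad c_n\le\min\{\rho_i,\mu/\eta\},
\end{equation}
and hence
\begin{equation}\label{e:offset}
N_{i-1}w/B\le b_n\le N_iw/B-c_n,\qquad 0\le nw/B-b_n\le\mu/\eta .
\end{equation}

\emph{Graduation time.} Levels increase along edges, so \eqref{e:offset} gives $b_n\ge b_m+c_m$ whenever $m\to n$, including when $n=N+1$. Thus \eqref{e:edge} holds with $\lambda=2$ and $\sigma=10\eta$. The offering rule telescopes, so any $s$ consecutive quarters of the window contain at least $\lfloor r_ns\rfloor$ offerings. By parts (1) and (2) of Lemma \ref{l:one}, Lemma \ref{l:window} applies with $\theta=\beta/2$. One cycle therefore succeeds with probability $1-o(1)$. Its length is $(1+5\eta)(2\Lambda+W)+O(\sqrt{\ln N})$, and the last term is $o(\Lambda)$ by Lemma \ref{l:lower}.

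\emph{Budget.} The sequences $d_n$ and $b_n$ are nondecreasing. So the courses whose windows contain a given quarter, if there are any, form an interval $p,\dots,q$ with $\alpha_q-\alpha_p\le\ell$. By \eqref{e:offset},
\[
2(d_q-d_p)+(q-p)\frac wB\le\frac{\ell}{1+5\eta}+\frac\mu\eta .
\]
These courses lie in at most $(d_q-d_p)/\mu+2$ levels. The terms $\mu/\rho_i$ in \eqref{e:rate} add up to $\mu B/w$ over a whole level. Therefore
\begin{align*}
\sum_{n=p}^q r_n&\le(\tfrac12+\eta)(q-p+1)+\frac Bw(d_q-d_p+2\mu)\\
&\le1+\frac{(1+2\eta)B}{2w}\Big(\frac{\ell}{1+5\eta}+\frac\mu\eta+4\mu\Big)\\
&=1+B\Big(\frac{(1+2\eta)(1+\eta)}{1+5\eta}+o(1)\Big)\le1+(1-\eta/2)B
\end{align*}
for large $N$. It remains to compare the number of offerings with the sum of the rates. Let $J=1/\eta$. Every rate is a multiple of $1/J$, and $\sum_{j=0}^{J-1}\lfloor z+j/J\rfloor=\lfloor Jz\rfloor$ for all real $z$. Hence $J$ successive courses of rate $r$ among $p,\dots,q$ produce exactly $Jr$ offerings in the quarter. There are at most $J$ rates, and each leaves fewer than $J$ courses ungrouped. The number of offerings is thus at most $1+(1-\eta/2)B+\eta^{-2}\le B$.
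\end{proof}

\begin{corollary}
For fixed $\epsilon$ and $\delta>0$ and all large $N$, a randomized polynomial-time algorithm finds, with probability at least $1-1/N$, a calendar with $\E\tau\le(3+\delta)T^*$.
\end{corollary}

The corollary follows from Proposition \ref{p:main} and Lemma \ref{l:lower}. The algorithm never enumerates the sets of courses that the student might have passed, of which there can be exponentially many.

\subsection{Implications for the Teaching Budget}
A planner may want to know what budget makes course availability irrelevant. The next result shows that the threshold is of order $N\ln N/\Lambda$ for every curriculum.

\begin{proposition}\label{p:regimes}
Along any sequence of instances with $N\to\infty$: (1) if $\Lambda=o(W)$, then $T^*=(1+o(1))W$; (2) if $W=o(\Lambda)$, then $T^*=(1+o(1))\Lambda$.
\end{proposition}
\begin{proof}
The lower bounds are in Lemma \ref{l:lower}, and (1) follows from Proposition \ref{p:main}. For (2), fix $\eta\in(0,1)$ and take $\theta$ from part (3) of Lemma \ref{l:one}. Put $\ell=\lceil2\ln N/\theta\rceil$ and
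\[
\alpha_n=(1+2\eta)d_n+\ell\lfloor(n-1)/B\rfloor .
\]
Offer every course throughout its window. Courses that are congruent modulo $B$ have disjoint windows, so the budget is respected. Condition \eqref{e:edge} holds with $\lambda=1$ and $\sigma=c_n=\eta$. Lemma \ref{l:window} and cyclic repetition give $T^*\le(1+2\eta+o(1))\Lambda+O(W)$, with a constant that depends only on $\eta$ and $\epsilon$. Since $\eta$ is arbitrary, (2) follows.
\end{proof}

\subsection{Course Loads and Unequal Failure Probabilities}
In \cite{xu}, a student takes at most $C$ courses per quarter and fails course $n$ with probability $\epsilon_n(k)$ when taking $k$ courses. The order of the optimum can be determined in this setting too.

\begin{proposition}\label{p:cap}
Suppose all $\epsilon_n(k)$ lie in a fixed interval $[\epsilon,\epsilon']\subset(0,1)$, and let $\Lambda$ be computed at $\epsilon$ as before. With load cap $C$, the optimal expected graduation time is $\Theta(\Lambda+N/C+N\ln N/B)$. The constants depend only on $\epsilon$ and $\epsilon'$.
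\end{proposition}
\begin{proof}
Let the $j$th attempt at $n$ fail when an independent uniform variable $U_{n,j}$ falls below the current failure probability. The number of attempts needed then lies between independent geometric families $X_n$ and $X_n'$, coupled course by course, with parameters $\epsilon$ and $\epsilon'$. The lower bound follows from Lemma \ref{l:lower} and $\tau\ge N/C$.

For the upper bound, delete all edges implied by transitivity and use the pace $d_n=\E R_n$. Form $\mathcal G'$ by adding the edges $n\to n+C$ for $n\le N-C$. A student who obeys $\mathcal G'$ never has more than $C$ eligible courses. Let $\Lambda'$ be the value of $\Lambda$ for $\mathcal G'$ and $\epsilon'$. By Proposition \ref{p:main}, it suffices to prove $\Lambda'=O(k_0)$, where $k_0=\Lambda+N/C$.

No direct prerequisite of $n$ in $\mathcal G$ is an ancestor of another. So $(R_m)_{m\to n}$ is independent of $(X_m)_{m\to n}$, and Jensen's inequality gives $d_n\ge\E\max_{m\to n}(d_m+X_m)$. By \eqref{e:gumbel}, $\sum_{m\to n}\epsilon^{d_n-d_m}\le1$. In $\mathcal G'$ this sum is at most $2$. The product of the weights $\epsilon^{d_n-d_m}$ along any path is at least $\epsilon^\Lambda$. Hence at most $2^k\epsilon^{-\Lambda}$ paths with $k$ edges end at a given course.

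Each original edge raises $d$ by at least $1$, each new edge raises the course number by $C$, and neither quantity ever decreases. So a path has at most $k_0$ edges, and there are at most $N2^{k_0+1}\epsilon^{-\Lambda}$ paths. With $\theta=\frac12\ln(1/\epsilon')$,
\[
\Lambda'\le\frac1\theta\ln\Big(N2^{k_0+1}\epsilon^{-\Lambda}\big(\E e^{\theta X_1'}\big)^{k_0+1}\Big)=O(k_0),
\]
where we used $\ln N\le\beta\Lambda$.
\end{proof}

\section{Course Calendar Design: Lower Bounds}
\subsection{Layered Curricula}
Consider $h$ layers of $L$ courses each, in which every course requires the whole preceding layer. Here $L$ is fixed and $h\to\infty$. Let $Z_j$ be the quarter in which layer $j$ is completed, with $Z_0=0$. Fix any calendar and a horizon $T$ with $p=\Prob(Z_h\le T)>0$. Let $\mathbb Q$ be the law of the first $T$ quarters conditioned on $Z_h\le T$. For all integers $t$, define
\[
G_j(t)=\mathbb Q(Z_j>t)+1/h .
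\]
As $t$ grows, $\ln G_j(t)$ falls by $\ln(h+1)$ in total. We will bound how much of this fall one quarter can produce.

Call a pair $(j,t)$ with $1\le t\le T$ \emph{full} if all of layer $j$ is offered in quarter $t$. Let $M$ be the number of full pairs, so that $M\le TB/L$. For a full pair, let $E_{j,t}$ be the event that $Z_{j-1}\le t-1$ and no course of layer $j$ has been passed before quarter $t$. Put $g_{j,t}=\mathbb Q(E_{j,t})$. Under $\Prob$, given any history in $E_{j,t}$, the probability of $Z_j>t$ is
\[
\gamma=1-(1-\epsilon)^L .
\]
Conditioning may lower this probability. We measure the effect by the smallest $e_{j,t}\ge0$ such that
\begin{equation}\label{e:error}
\ln G_j(t)\ge\ln\big(G_{j-1}(t-1)+\gamma g_{j,t}\big)-e_{j,t}.
\end{equation}

\begin{lemma}\label{l:entropy}
If $p\ge1/\ln h$ and $M=O(h(\ln h)^{5/4})$, then the sum of $e_{j,t}$ over all full pairs is $o(h\ln h)$.
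\end{lemma}
\begin{proof}
Let $\gamma_{j,t}=\mathbb Q(Z_j>t\mid E_{j,t})$, and set $\gamma_{j,t}=\gamma$ if $g_{j,t}=0$. The event $Z_{j-1}>t-1$ implies $Z_j>t$ and is disjoint from $E_{j,t}$. Hence
\[
G_j(t)\ge G_{j-1}(t-1)+\gamma_{j,t}g_{j,t}.
\]
The relative entropy of $\mathbb Q$ with respect to $\Prob$ is $\ln(1/p)$. Decompose it over quarters by the chain rule. For each $t$, the events $E_{j,t}$ are disjoint and are determined before quarter $t$. Data processing and convexity therefore give
\[
\sum_{(j,t)\text{ full}}g_{j,t}\,\kl(\gamma_{j,t},\gamma)\le\ln(1/p),
\]
where $\kl$ is the binary relative entropy. Let $\xi=(\ln h)^{-1/3}$, which is at most $1/2$ for large $h$.

Case 1: $\gamma_{j,t}\ge(1-\xi)\gamma$. Then $e_{j,t}\le-\ln(1-\xi)\le2\xi$.

Case 2: $\gamma_{j,t}<(1-\xi)\gamma$. Then $\kl(\gamma_{j,t},\gamma)\ge(\gamma-\gamma_{j,t})^2/(2\gamma)\ge\xi^2\gamma/2$. Since $G_j(t)\ge G_{j-1}(t-1)\ge1/h$,
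\[
e_{j,t}\le h\gamma g_{j,t}\le2h\xi^{-2}g_{j,t}\,\kl(\gamma_{j,t},\gamma).
\]

The total is at most $2\xi M+2h\xi^{-2}\ln\ln h=o(h\ln h)$.
\end{proof}

Lemma \ref{l:entropy} says that students who finish on time fail at essentially the usual rate. This is what lets us treat all calendars together, including those that collect delayed students much later.

\subsection{The Optimal Time for a Line}
\begin{proposition}\label{p:linelow}
If $\mathcal G$ is a line, then uniformly over all budgets $B\ge1$,
\[
T^*=(1+o(1))\,\frac{N\ln N}{-B\ln\big(\epsilon+(1-\epsilon)N^{-1/B}\big)} .
\]
\end{proposition}
\begin{proof}
The fraction is $\Tl$, so Proposition \ref{p:lineup} gives the upper bound. If $B>(\ln N)^{5/4}$, the lower bound follows from $T^*\ge\Lambda=\mu N$. Otherwise, fix $\eta\in(0,1)$ and put $T=\lfloor(1-\eta)\Tl\rfloor$. Suppose some calendar has $p\ge1/\ln N$. Here $L=1$, $h=N$ and $\gamma=\epsilon$. Since $1/H(x)=O(1+1/x)$, we have $M\le BT=O(N(\ln N)^{5/4})$, and Lemma \ref{l:entropy} applies.

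Put $y_{j,t}=\ln G_j(t-1)-\ln G_{j-1}(t-1)\ge0$. These numbers telescope in $j$, so $\sum_jy_{j,t}\le\ln(N+1)$. If course $j$ is not offered in quarter $t$, then $G_j(t)=G_j(t-1)$. If it is offered, then $g_{j,t}=G_j(t-1)-G_{j-1}(t-1)$, and \eqref{e:error} becomes
\[
\ln G_j(t-1)-\ln G_j(t)\le H(y_{j,t})+e_{j,t}.
\]
At most $B$ courses are offered, and $H$ is increasing and concave with $H(0)=0$. So the terms $H(y_{j,t})$ of one quarter add up to at most
\[
B\,H\Big(\frac{\ln(N+1)}B\Big)\le(1+o(1))\,B\,H\Big(\frac{\ln N}B\Big).
\]
Now sum over all $j$ and $t$, using $G_j(0)=1+1/N$ and $G_j(T)=1/N$. We obtain
\[
N\ln(N+1)\le(1-\eta+o(1))N\ln N,
\]
which is false for large $N$. Thus every calendar has $\Prob(\tau\le T)<1/\ln N$, and $T^*\ge(1-\eta-o(1))\Tl$.
\end{proof}

\subsection{Tightness of the General Bound}
By analogy with Graham's bound, one might expect $T^*\le(1+o(1))(\Lambda+W)$. This is false, and the coefficient $2$ cannot be lowered at all. In the example below, a layer usually takes one quarter. However, long runs of layers that take two quarters are frequent enough that the calendar has to allow two quarters for almost every layer.

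\begin{proposition}\label{p:tight}
Let $z>0$ and $\delta>0$. For every sufficiently small $\epsilon$, there are arbitrarily large instances with $|W/\Lambda-z|\le\delta$ and
\[
T^*\ge(1-\delta)(2\Lambda+W).
\]
\end{proposition}
\begin{proof}
Fix a small $\zeta\in(0,1/2)$ and put $b=\zeta/\ln(2/\zeta)$. Let $\epsilon\le\zeta$ be small enough that $\beta b\ge1/\zeta$. Take $h$ layers of width $L=\lceil\zeta/\epsilon\rceil$. Add $N'=\lceil z\beta bLh\rceil$ final courses, each of which requires all of layer $h$. Let $B=\lfloor bL\ln h\rfloor$, and let $h\to\infty$.

With unlimited offerings, the expected duration of a layer is between $1$ and $1+L\epsilon/(1-\epsilon)\le1+4\zeta$. The final courses take $O(\ln h)$ quarters in expectation. Therefore
\begin{equation}\label{e:params}
h\le\Lambda\le(1+4\zeta+o(1))h,\qquad (z-o(1))h\le W\le(z+\zeta+o(1))h .
\end{equation}
Also $\gamma\ge1-e^{-\zeta}\ge\zeta/2$.

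\emph{The layers.} Let $T=\lfloor2h/(1+2\zeta)\rfloor$, and suppose some calendar has $p=\Prob(Z_h\le T)\ge1/\ln h$. Then $M\le Tb\ln h$, so Lemma \ref{l:entropy} applies and $M\ln(1/\gamma)\le\zeta T\ln h$.

A layer can be completed in the quarter immediately after its predecessor only if all its courses are offered in that quarter. Hence
\[
G_j(t)\ge G_{j-1}(t-2)\qquad\text{if $(j,t)$ is not full.}
\]
This also holds for $t=0$, where both sides are $1+1/h$, and for $t>T$, where both are $1/h$. For a full pair,
\[
g_{j,t}\ge\mathbb Q(Z_{j-1}=t-1)=G_{j-1}(t-2)-G_{j-1}(t-1),
\]
so \eqref{e:error} gives
\[
\ln G_j(t)\ge\ln G_{j-1}(t-2)-\ln(1/\gamma)-e_{j,t}.
\]
Let $A_j=\sum_{t\ge0}\ln(hG_j(t))$. Then $A_0=0$ and $A_h\le T\ln(h+1)$. Since $hG_{j-1}(-2)=hG_{j-1}(-1)=h+1$, summing over $t\ge0$ gives
\[
A_j\ge A_{j-1}+2\ln(h+1)-\sum_{t:\,(j,t)\text{ full}}\big(\ln(1/\gamma)+e_{j,t}\big).
\]
Summing over $j$ yields $(1+\zeta)T\ge(2-o(1))h$, which contradicts the choice of $T$. So for large $h$, every calendar has $\Prob(Z_h\le T)<1/\ln h$.

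\emph{The final courses.} Let $T'=\lfloor(1-\zeta)zh\rfloor$. If $Z_h>T$ and $\tau\le T+T'$, then for each final course $n$, the number $X_n$ is at most the number of its offerings in $(T,T+T']$. As in \eqref{e:count}, the probability of this is at most
\[
\exp\big(-N'\epsilon^{BT'/N'}\big)\le\exp\big(-N'h^{-(1-\zeta)}\big)=o(1).
\]
Hence $T^*\ge(1-o(1))(T+T')$. Comparing with \eqref{e:params} proves the claim when $\zeta$ is small enough.
\end{proof}

\begin{corollary}
With the inner supremum taken over all graphs on $N$ courses and all budgets,
\[
\sup_{0<\epsilon<1}\ \limsup_{N\to\infty}\ \sup_{\mathcal G,B}\ \frac{T^*}{\max\{\Lambda,W\}}=3 .
\]
\end{corollary}

The corollary combines Proposition \ref{p:main} with the case $z=1$ of Proposition \ref{p:tight}. It measures the gap between the optimum and the two lower bounds. It does not exclude an algorithm that achieves a better ratio by using a stronger lower bound.

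\section{Examples}
We evaluate the results on the line and the star, two curricula considered in \cite{xu}. All figures come from the formulas above; no student data are used.

\subsection{A line of courses}
Let $B=\lfloor b\ln N\rfloor$ for a constant $b>0$. We compare three ways of using the budget.
\begin{itemize}
\item \textbf{Random availability}: as in \cite[Proposition 4]{xu}, course $n$ is offered independently in each quarter with probability $p_n$. Even if we require only $\sum_np_n\le B$, the expected graduation time is $\sum_n\mu/p_n\ge\mu N^2/B$.
\item \textbf{Replicated plan}: each course has its own block of quarters. Only one course is offered at a time, so Lemma \ref{l:lower} gives an expected time of at least $N\ln N/\beta$.
\item \textbf{Optimal calendar}: by Proposition \ref{p:linelow}, the expected time is $(1+o(1))N/(bH(1/b))$.
\end{itemize}
Thus the best choice of offering probabilities is slower than the best calendar by a factor of order $N/\ln N$. For $\epsilon=0.1$, the value used in the experiments of \cite{xu}, the limiting cost of the budget is as follows.
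\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$b$ & $1/4$ & $1/2$ & $1$ & $2$\\
\hline
$\lim T^*/\Lambda$ & $1.67$ & $1.20$ & $1.07$ & $1.03$\\
\hline
\end{tabular}
\end{center}

\subsection{A single common prerequisite}
Suppose one course is the only prerequisite of all the others. Then $\Lambda=O(\ln N)$, and Proposition \ref{p:regimes} gives $T^*=(1+o(1))W$ whenever $B=o(N)$. This is the same as for a curriculum without prerequisites. Under random availability, \cite{xu} concluded that a course with many dependents deserves more teaching resources. When the dates of the offerings can be chosen, little such preference is needed for our guarantee. On any graph, every window of length $\ell$ in Algorithm 1 holds between $w$ and $2(1+\eta)w+1$ offerings for large $N$.

\section{Conclusion}
We studied the choice of a course calendar that must be announced before failures are known. For every prerequisite graph, the optimal expected graduation time lies between $\max\{\Lambda,W\}$ and $(1+o(1))(2\Lambda+W)$. The upper bound is constructive, and neither of its coefficients can be reduced in a bound that holds for all $\epsilon$. For a line, we found the optimum asymptotically under every budget. The results concern large curricula in which all courses are mandatory. We leave open the best constants for a particular $\epsilon$, sharp constants under a load cap or unequal failure probabilities, and the choice among elective courses.

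\end{document}
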